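# The Price of Transferable Sparsity in Zeroth-Order Federated Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse zeroth-order (ZO) federated fine-tuning relies on an empirical observation: a mask chosen before the task is known performs about as well as one chosen for the task. Existing convergence analyses assume this transferability. We determine its cost for an arbitrary linearized model with $d$ parameters and subgaussian task targets.

Measured in **queries**, the cost is a factor $\Theta(\log d)$. One static weighted mask matches every stable masking schedule within this factor, even a schedule that knows the task and changes at every step. The upper bound extends to smooth convex losses through an explicit tail ratio.

Measured in **mask size**, the cost is quadratic. A static mask of size $O(u^2\log(ed/u))$ matches the best task-specific masks of size $u$, and this is tight up to powers of $\log u$. There are even models in which $d^{1-c}$ task-specific parameters fit every task exactly, while freezing any fixed $d^{1-c}$ parameters loses almost all the benefit of fine-tuning.

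## 1 Introduction

ZO optimization fine-tunes a language model using forward passes only [3]. In federated learning it also reduces communication, since clients sharing a random seed can describe a step by one scalar. Restricting perturbations to a sparse mask lowers the cost further.

Ran et al. [1], building on Guo et al. [2], select this mask once from pre-training gradients. Their method, Meerkat, controls Non-IID drift by synchronizing often, and they report that masks computed from downstream data perform comparably to theirs. Their analysis assumes that the mask captures a fixed fraction of the squared gradient norm at every step. It therefore leaves open whether a good static mask must exist, and how much a task-aware or dynamic mask could gain.

We answer both questions without any sparsity, incoherence or conditioning assumption on the model. The answer depends on whether the competitor is limited by its number of ZO steps or by its number of parameters. Our contributions are as follows.

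- **A Logarithmic Price in Queries.** A static mask recovers any fixed fraction, less than one, of the progress of the best task-aware $N$-step schedule in $O(N\log d)$ steps. The logarithm is necessary.
- **A Constant Price Against Full-Parameter ZO.** For any distribution of smooth convex tasks, a static mask with $O(N)$ parameters matches $N$ steps of full-parameter ZO in $O(N)$ steps.
- **A Quadratic Price in Mask Size.** Matching the best task-specific masks of size $u$ takes $O(u^2\log(ed/u))$ static parameters. A construction from lossless expanders nearly attains this bound.
- **Sparse Solutions Without Transfer.** Every task can have a solution of polynomially small density while every useful static mask has density $1-o(1)$.

## 2 Static Masks for Zeroth-Order Federated Fine-Tuning

This section defines the setting and the mask, states the theorems, and draws three claims from them.

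### 2.1 Masks from Residual Sensitivity

**Tasks.** A task is a random loss $f:\mathbb R^d\to\mathbb R$, written as a function of the update $w$ to the pre-trained weights. The *gain* of a random update is
$$\operatorname{Gain}(w)=\mathbb E[f(0)-f(w)].$$
A *static* mask may depend on the distribution of tasks, but not on the task drawn.

**Sparse ZO with Shared Seeds.** Let $f=\frac1K\sum_kf_k$ be split among $K$ clients. At step $t$ they share $\xi_t=D_t^{1/2}z_t$, where $z_t\sim\mathcal N(0,I_d)$. The diagonal matrix $D_t\succeq0$ encodes the mask and the learning rates. Client $k$ returns $\langle\nabla f_k(w_t),\xi_t\rangle$, the small-perturbation limit of the two-point difference. For quadratics the two are equal. Averaging gives
$$w_{t+1}=w_t-\langle g_t,\xi_t\rangle\xi_t,\qquad g_t=\nabla f(w_t),\qquad w_0=0. \tag{1}$$
This is the high-frequency form of Meerkat, with coordinate-wise learning rates. The iterates do not depend on the client split, so our results hold at every level of heterogeneity.

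**Competing Schedules.** A schedule may choose $D_t$ using the whole task, the history and independent randomness. It is *$\beta$-stable*, for $\beta\in(0,1]$, if
$$\operatorname{tr}D_t\le2,\qquad \mathbb E_t[f(w_t)-f(w_{t+1})]\ge\beta\,g_t^\top D_tg_t, \tag{2}$$
where $\mathbb E_t$ averages over $z_t$. For quadratics with unit Hessian diagonal, (2) holds whenever the learning rate is at most $1-\beta$ times the rate at which expected progress stops (Appendix B.2). The best one-step learning rate has $\beta=1/2$.

A schedule is *oblivious* if each $D_t$ is independent of the task. Full-parameter ZO with preset learning rates is oblivious.

**Residual Sensitivity.** For integer weights $c\ge0$ and $w$ supported on $\operatorname{supp}c$, let $\|w\|_c^2=\sum_{i:c_i>0}w_i^2/c_i$. Define
$$w^c=\arg\min_{\operatorname{supp}w\subseteq\operatorname{supp}c}\Big\{f(w)+\tfrac12\|w\|_c^2\Big\},\qquad r^c=\nabla f(w^c).$$
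The *residual sensitivity* of parameter $i$ is $\mathbb E(r_i^c)^2$. Let $\nu(c)^2=\max_i\mathbb E(r^c_i)^2$. The *tail ratio* $\Lambda\in[1,d]$ is the least number in that interval such that
$$\mathbb E\|r^c\|_\infty^2\le\Lambda\,\nu(c)^2\qquad\text{for all }c.$$

> **Algorithm 1: Static-mask ZO fine-tuning**
>
> **Input:** mask budget $s$ and number of steps $N'$.
>
> **Step 1 (before the task is known).** Start with $c=0$. Repeat $s$ times: add $1$ to the weight of a parameter of largest residual sensitivity.
>
> **Step 2 (on the task).** Run (1) for $N'$ steps with $D_t=\operatorname{diag}(c)/(3s)$.

### 2.2 Theoretical Analysis

The formal assumptions and the proofs are in Appendix B. Assumption B.1 says that tasks are smooth and convex. Assumption B.2 is the kernel regime [4] with squared loss: $f(w)=\frac12\|Aw-y\|^2$, where $A$ is arbitrary and $y$ is $\sigma$-subgaussian relative to its second moment. Every Gaussian $y$, with any mean and covariance, has $\sigma=2$.

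**Theorem 2.1 (Price in queries).** *Suppose Assumption B.1 holds and $\delta\in(0,1/2)$. Run Algorithm 1 with*
$$s\ge\frac{8\Lambda N}{\beta\delta},\qquad N'=\lceil3s/\delta\rceil .$$
*Its mask has at most $s$ parameters, and its gain is at least $1-2\delta$ times that of every $\beta$-stable $N$-step schedule. Moreover:*

*(a) Under Assumption B.2, $\Lambda\le\sigma^2\ln(2d)$ for every $A$.*

*(b) Against oblivious schedules, $\Lambda$ can be replaced by $1$ under Assumption B.1 alone.*

To compare mask sizes, allow unlimited optimization. Under Assumption B.2, let $P_S$ be the orthogonal projection onto the span of the columns of $A$ indexed by $S$. The best gains from a static mask $S$ and from task-specific masks of size $u$ are
$$G(S)=\tfrac12\mathbb E\|P_Sy\|^2,\qquad G_u^*=\tfrac12\mathbb E\max_{|T|\le u}\|P_Ty\|^2 .$$

**Theorem 2.2 (Price in mask size).** *Suppose Assumption B.2 holds, $1\le u\le d$ and $\delta\in(0,1)$.*

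*(a) There is a static mask with $G(S)\ge(1-\delta)G_u^*$ and*
$$|S|\le u\,\big\lceil4\sigma^2u\ln(10ed/u)\ln(1/\delta)\big\rceil .$$

*(b) Let $v$ be a task-dependent $u$-sparse update with $\mathbb E\|v\|_2^2\le\kappa\operatorname{Gain}(v)$ for some $\kappa>0$. Step 1 of Algorithm 1, with $s\ge4\sigma^2\kappa u\ln(2d)/\delta$, gives a mask with $G(S)\ge(1-\delta)\operatorname{Gain}(v)$.*

**Theorem 2.3 (Lower bounds on mask size).** *The following hold for models satisfying Assumption B.2 with $\sigma=2$.*

*(a) Fix an integer $m\ge2$. For infinitely many $u$ there is a model with $\log d=u^{1/(m-1)+o(1)}$ in which every task has a $u$-sparse update of zero loss, but $G(S)\ge G^*_u/2$ requires*
$$|S|=\Omega_m\!\left(\frac{u^2\log d}{(\log u)^{3m-3}}\right).$$

*(b) There is an absolute constant $c>0$ such that, for infinitely many $d$, some model has both properties below.*

- *Every task has an update of zero loss with at most $d^{1-c}$ nonzero entries.*
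- *Every static mask with $|S|\le d-d^{1-c}$ obtains at most a $d^{-c}$ fraction of the gain of these updates.*

**Insights.** A stable $N$-step schedule with gain $G$ has a drift of $\ell_1$ length $O(\sqrt{NG})$ in root mean square. By duality, its advantage over a static mask is controlled by the largest coordinate of the residual gradient. Light tails make that maximum only $\sqrt{\log d}$ times the largest root-mean-square coordinate. An arbitrary sparse solution obeys no such $\ell_1$ bound, because its coordinates can be large and cancel.

### 2.3 Claim 1: Task-Aware Masking Saves at Most a Logarithmic Factor

Theorem 2.1 covers every stable rule for choosing masks or diagonal preconditioners in (1). This includes rules that inspect the exact gradient for free. Each step costs one scalar per client, so the theorem also compares the number of scalars communicated.

### 2.4 Claim 2: Sensitivity Should Be Recomputed as the Mask Grows

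At $c=0$, residual sensitivity is the mean squared gradient, the score used in [1, 2]. Algorithm 1 recomputes this score after fine-tuning the parameters already selected. This keeps it from spending the budget on redundant parameters.

### 2.5 Claim 3: Sparse Solutions Do Not Imply a Transferable Mask

Theorem 2.3 uses task distributions that satisfy Theorem 2.1(a). Light tails and sparse solutions together are therefore not enough for transfer at nearly the same mask size. Theorem 2.2(b) gives a sufficient extra condition: the task-specific solutions must not rely on large cancellations.

## 3 Examples

We examine the claims through explicit examples.

- **RQ 1 for Claim 1:** Are the factors $\log d$ and $\Lambda$ necessary?
- **RQ 2 for Claim 2:** Can a single ranking by sensitivity fail?
- **RQ 3 for Claim 3:** What prevents transfer in Theorem 2.3?

### 3.1 Answer to RQ1: Both Factors Are Necessary

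Let $A=I_d$, and split the coordinates into $N$ blocks of size $J\ge2$. At step $t$, choose the coordinate $i$ with largest $|y_i|$ in the next block and set $D_t=e_ie_i^\top/3$. By (4) below, the step gains $y_i^2/6$ in expectation and is $\frac12$-stable.

If $y\sim\mathcal N(0,I_d)$, the total gain is $\Omega(N\log J)$. Now take any algorithm that learns about the task only through $N'$ directional derivatives. Given its observations, $y$ remains standard Gaussian orthogonally to the queried directions, so its gain is at most $N'/2$. For $N\le\sqrt d$, matching a constant fraction of the schedule's gain requires $N'=\Omega(N\log d)$.

Next let $y$ have a single $1$ at a uniform position in each block. Then $r_i^c=-y_i/(1+c_i)$, so $\Lambda\le J$. The schedule gains $N/6$, while a static mask gains at most $|S|/(2J)$. Thus the mask budget in Theorem 2.1 must in general be $\Omega(\Lambda N)$.

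### 3.2 Answer to RQ2: A Single Ranking Can Be Arbitrarily Bad

Let the columns of $A$ be $s$ copies of $e_0$ and one copy each of $e_1,\dots,e_J$. Let $y$ have independent centered Gaussian entries, with variance $2$ in coordinate $0$ and variance $1$ elsewhere. The $s$ most sensitive parameters are the copies of $e_0$, and they gain $1$. A mask of $J+1$ parameters gains $1+J/2$.

### 3.3 Answer to RQ3: Sparse Solutions May Share Almost Nothing

We construct a subspace $V\subseteq\mathbb R^d$ containing a $u$-sparse vector for each of $2^M$ sign patterns. In the construction for Theorem 2.3(a), any $j\le M$ independent vectors of $V$ together occupy at least $ju/2$ coordinates. The model heavily penalizes updates outside $V$ and asks for a random sign pattern.

One task then needs $u$ parameters. A static mask must support $\Omega(M)$ dimensions and needs $\Omega(Mu)$ parameters. The main work is to make $M$ nearly as large as $u\log d$.

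## 4 Related Work

This work connects sparse ZO fine-tuning, simultaneous sparse approximation and coding theory. To our knowledge, earlier results neither compare a static mask with all stable task-aware ZO schedules nor establish the quadratic gap in Theorems 2.2 and 2.3. Appendix A discusses the closest results and the techniques we borrow.

## 5 Conclusion

In the kernel regime with subgaussian tasks, fixing the mask in advance costs a logarithmic factor in ZO queries. At convergence it can square the mask size or force nearly full fine-tuning.

The query guarantee uses exact losses, synchronization at every step, and fixed learning rates that may differ across coordinates. It does not cover general nonconvex training. The constant $c$ in Theorem 2.3(b) is small, so that separation is asymptotic. Whether the exponent $2$ in Theorem 2.3(a) is attained with $d$ polynomial in $u$ remains open.

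# Appendix

Appendix A reviews earlier work. Appendix B gives the assumptions and proves the three theorems.

## A Review of Related Works

**Sparse Zeroth-Order Fine-Tuning.** Static masks are studied in [1, 2, 7], and other selection rules in [5, 6]. The rates in [1, 2] assume that the mask covers the gradient along the trajectory. Recent experiments find that initial Fisher masks sustain learning throughout training [8]. For coordinate descent, greedy selection can improve on uniform selection by a factor as large as $d$ [10]. Theorem 2.1 instead compares task-aware selection with a static design fitted to the task distribution. Lemma B.6 is a standard Gaussian-direction argument in the style of [9].

**Simultaneous Sparse Approximation.** Step 1 of Algorithm 1 is a regularized relative of simultaneous matching pursuit [11]. Its weights come from multi-task feature learning [13], and its recurrence is familiar from greedy optimization [12]. The guarantees in [14, 15] compare a greedy subset or dictionary with the best one of a given size and depend on conditioning. Theorem 2.2(b) is of this kind, with a task-dependent competitor. Theorem 2.2(a) needs no conditioning. Cohen and D'Ales [16] compare linear and nonlinear approximation of random functions in particular bases. Here the dictionary is arbitrary, and the static space must be spanned by its own columns.

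**Codes and Expanders.** Our lower bounds estimate generalized Hamming weights [17] over the reals. The first construction uses the expander of [18], the geometry of tensor-code tests [20], and indicator encodings of local views as in [21]. Prefix trees for interleaved codes appear in [19]. The second construction uses walks on subsets, as in the Kikuchi graphs of [22].

## B Theoretical and Algorithm Analysis

### B.1 Notations and Definitions

The regularized gain of weights $c$ is
$$\Psi(c)=\mathbb E\big[f(0)-f(w^c)-\tfrac12\|w^c\|_c^2\big].$$
We write $c^{(j)}$ for the weights after $j$ iterations of Step 1.

For a subspace $V\subseteq\mathbb R^d$, let $V_S=\{v\in V:\operatorname{supp}v\subseteq S\}$. Call $S$ *full* if no coordinate in $S$ vanishes identically on $V_S$. A full set splits into *classes*: two coordinates share a class if they are proportional as linear functionals on $V_S$.

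Symbols introduced in B.6 and B.7 are local to those subsections.

### B.2 Assumptions

**Assumption B.1 (Smooth convex tasks).** Each $f$ is convex and differentiable, and $\mathbb E[f(0)-\inf f]<\infty$. There is a matrix $H\succeq0$, possibly task-dependent, with $H_{ii}\le1$ and
$$f(w+v)\le f(w)+\langle\nabla f(w),v\rangle+\tfrac12v^\top Hv\qquad\text{for all }w,v.$$
Any uniform bounds on the diagonal of $H$ reduce to this case by rescaling coordinates.

**Assumption B.2 (Kernel regime with light tails).** We have $f(w)=\frac12\|Aw-y\|^2$, where $A$ is fixed with columns of norm at most $1$ and $\mathbb E\|y\|^2<\infty$. For some $\sigma\ge1$, every linear functional $X$ of $y$ with $\mathbb EX^2>0$ satisfies
$$\mathbb E\exp\big(X^2/(\sigma^2\mathbb EX^2)\big)\le2.$$

Assumption B.2 implies B.1. It holds with $\sigma=2$ for Gaussian $y$, because $X^2/\mathbb EX^2\le1+Z^2$ for a standard normal $Z$, and $e^{1/4}\sqrt2<2$. It also holds with $\sigma=2$ for linear images of uniform sign vectors, by comparison with Gaussian moments.

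For $\xi\sim\mathcal N(0,D)$ and symmetric $Q$, the Gaussian fourth-moment formula gives
$$\mathbb E\big[\langle g,\xi\rangle^2\xi^\top Q\xi\big]=(g^\top Dg)\operatorname{tr}(DQ)+2g^\top DQDg. \tag{3}$$
For a quadratic whose Hessian $H$ has unit diagonal, one step therefore has expected decrease exactly
$$(1-\tfrac12\operatorname{tr}D)\,g^\top Dg-g^\top DHDg. \tag{4}$$
Positive progress forces $\operatorname{tr}D<2$. Replacing $D$ by $\eta D$ turns (4) into $\eta\,g^\top Dg-\eta^2b$ for a constant $b$, which gives the interpretation of (2) in Section 2.1.

**Lemma B.3 (Maximal inequality).** *Under Assumption B.2, if $X_1,\dots,X_J$ are linear in $y$ with $\mathbb EX_j^2\le\nu^2$, then $\mathbb E\max_jX_j^2\le\sigma^2\nu^2\ln(2J)$.*

*Proof.* We may assume $\nu>0$. By Jensen's inequality,
$$\exp\Big(\frac{\mathbb E\max_jX_j^2}{\sigma^2\nu^2}\Big)\le\sum_j\mathbb E\exp\Big(\frac{X_j^2}{\sigma^2\nu^2}\Big)\le2J.\qquad\square$$

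### B.3 Analysis of the Price in Queries

**Lemma B.4 (Comparison).** *For every $c$ and every square-integrable random update $v$,*
$$\operatorname{Gain}(v)\le\Psi(c)-\mathbb E\langle r^c,v\rangle.$$

*Proof.* Optimality of $w^c$ gives $\langle r^c,w^c\rangle=-\|w^c\|_c^2$. Convexity then gives $f(v)\ge f(w^c)+\|w^c\|_c^2+\langle r^c,v\rangle$. Take expectations. $\square$

**Lemma B.5 (Greedy progress).** *We have $\Psi(c^{(j+1)})\ge\Psi(c^{(j)})+\nu(c^{(j)})^2/4$. Consequently, if $G\le\Psi(c)+\nu(c)\sqrt B$ for all $c$, then $\Psi(c^{(s)})\ge G-4B/s$.*

*Proof.* By Cauchy–Schwarz, $\|w+te_i\|_{c+e_i}^2\le\|w\|_c^2+t^2$. This also holds when $c_i=0$. Replacing $(c,w^c)$ by $(c+e_i,w^c+te_i)$ therefore changes the regularized loss by at most $r_i^ct+t^2$. Choose $t=-r_i^c/2$ and take expectations to get the first claim.

The gaps $\Delta_j=G-\Psi(c^{(j)})$ are nonincreasing. If $\Delta_s\le0$ we are done. Otherwise, for each $j<s$,
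$$\Delta_j-\Delta_{j+1}\ge\frac{\Delta_j^2}{4B}\ge\frac{\Delta_j\Delta_{j+1}}{4B}.$$
Thus $1/\Delta_j$ grows by at least $1/(4B)$ per iteration, and $\Delta_s\le4B/s$. $\square$

**Lemma B.6 (The static run).** *If $\sum_ic_i\le s$ and $\delta\le1$, then $N'\ge3s/\delta$ steps of (1) with $D=\operatorname{diag}(c)/(3s)$ have gain $G'\ge\Psi(c)/(1+\delta)$.*

*Proof.* We have $\operatorname{tr}(DH)\le1/3$ and $g^\top DHDg\le\operatorname{tr}(DH)\,g^\top Dg$. By smoothness and (3), each step has expected decrease at least $\frac12g_t^\top Dg_t$. Hence the gain is nondecreasing and $\sum_{t<N'}\mathbb E\,g_t^\top Dg_t\le2G'$.

Let $S=\operatorname{supp}c$, and invert $D$ on $S$. Again by (3),
$$\mathbb E_t\|w_{t+1}-w^c\|_{D^{-1}}^2=\|w_t-w^c\|_{D^{-1}}^2-2\langle g_t,w_t-w^c\rangle+(|S|+2)\,g_t^\top Dg_t .$$
Sum over $t$. Convexity, monotonicity of the gain and $|S|+2\le3s$ give
$$2N'\big(\operatorname{Gain}(w^c)-G'\big)\le3s\,\mathbb E\|w^c\|_c^2+6sG'.$$
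Therefore $(1+\delta)G'\ge\operatorname{Gain}(w^c)-\frac\delta2\mathbb E\|w^c\|_c^2\ge\Psi(c)$. $\square$

**Proof of Theorem 2.1.** Let a $\beta$-stable schedule have iterates $w_t$ and final gain $G$. Summing (2) gives
$$\sum_{t<N}\mathbb E\,g_t^\top D_tg_t\le G/\beta.$$
Fix $c$ and write $r=r^c$. This vector depends only on the task, and $\mathbb E_t[w_{t+1}-w_t]=-D_tg_t$. By Cauchy–Schwarz,
$$-\mathbb E\langle r,w_N\rangle=\sum_{t<N}\mathbb E\,r^\top D_tg_t\le\Big(\sum_{t<N}\mathbb E\,r^\top D_tr\Big)^{1/2}\Big(\frac G\beta\Big)^{1/2}.$$
Since $\operatorname{tr}D_t\le2$, we have $\mathbb E\,r^\top D_tr\le2\,\mathbb E\|r\|_\infty^2\le2\Lambda\nu(c)^2$. Lemma B.4 now gives
$$G\le\Psi(c)+\nu(c)\sqrt{2\Lambda NG/\beta}\qquad\text{for all }c. \tag{5}$$
Lemma B.5 yields $\Psi(c^{(s)})\ge(1-\delta)G$. By Lemma B.6, the static run gains at least $\frac{1-\delta}{1+\delta}G\ge(1-2\delta)G$.

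For (a), the vector $r^c$ is linear in $y$, so Lemma B.3 applies to its $d$ coordinates. For (b), independence gives $\mathbb E\,r^\top D_tr=\sum_i\mathbb E(D_t)_{ii}\,\mathbb Er_i^2\le2\nu(c)^2$, so (5) holds with $\Lambda=1$. $\square$

### B.4 Analysis of the Price in Mask Size

**Proof of Theorem 2.2.** (a) Fix $S$, and let $\Delta=\max_{|T|=u}G(S\cup T)-G(S)$. For each such $T$, let $U_T$ be the range of $P_{S\cup T}-P_S$. Its dimension is at most $u$, so its unit sphere has a $\frac12$-net $\mathcal N_T$ with at most $5^u$ points. Take $\mathcal N_T=\{0\}$ if $U_T=\{0\}$. Then
$$\|P_Ty\|^2\le\|P_{S\cup T}y\|^2\le\|P_Sy\|^2+4\max_{v\in\mathcal N_T}\langle v,y\rangle^2 .$$
Every net point satisfies $\mathbb E\langle v,y\rangle^2\le2\Delta$, and there are at most $(5ed/u)^u$ of them in total. Lemma B.3 gives
$$G_u^*-G(S)\le Q\Delta,\qquad Q=4\sigma^2u\ln(10ed/u).$$
Adding the best $T$ thus shrinks a positive gap by the factor $1-1/Q$. Start from $S=\emptyset$ and repeat $\lceil Q\ln(1/\delta)\rceil$ times.

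(b) We have $\mathbb E\|v\|_1^2\le u\kappa\operatorname{Gain}(v)$. Hence
$$|\mathbb E\langle r^c,v\rangle|\le\nu(c)\sqrt{\Lambda u\kappa\operatorname{Gain}(v)}.$$
Apply Lemmas B.4 and B.5, with $\Lambda\le\sigma^2\ln(2d)$ and $G(\operatorname{supp}c)\ge\Psi(c)$. $\square$

### B.5 From Subspaces to Models

Say that $V\subseteq\mathbb R^d$ *encodes $M$ signs with sparsity $u$* if there is a linear map $B:\mathbb R^d\to\mathbb R^M$ such that every $\varepsilon\in\{\pm1\}^M$ equals $Bv$ for some $u$-sparse $v\in V$.

**Lemma B.7 (Embedding).** *For such a $V$, there is a model with $d$ parameters satisfying Assumption B.2 with $\sigma=2$ in which every task has a $u$-sparse update of zero loss, and*
$$G_u^*=M/2,\qquad G(S)\le(\dim V_S+1)/2\quad\text{for all }S.$$

*Proof.* Let $\Pi$ project onto $V^\perp$. Set $A_\lambda w=(Bw,\lambda\Pi w)$ and $y=(\varepsilon,0)$, with $\varepsilon$ uniform. The encoding vectors have zero loss, so $G_u^*=M/2$.

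Fix $S$, and let $x_1,\dots,x_j$ be a basis of a complement of $V_S$ in $\mathbb R^S$. The vectors $\Pi x_i$ are independent. The space $A_\lambda\mathbb R^S$ is spanned by $BV_S\times\{0\}$ and the vectors $(Bx_i/\lambda,\Pi x_i)$. As $\lambda\to\infty$, its projection therefore converges to the projection onto $BV_S\times\Pi\mathbb R^S$. Since $\mathbb E\varepsilon\varepsilon^\top=I$, we get $2G(S)\to\dim BV_S\le\dim V_S$.

There are finitely many $S$, so one large $\lambda$ works for all of them. Normalizing the nonzero columns changes neither spans nor sparsity. $\square$

**Lemma B.8 (Peeling).** *Suppose every nonempty full set of size at most $L$ has a class of size at least $j$. Then $\dim V_S\le|S|/j$ whenever $|S|\le L$.*

*Proof.* Induct on $|S|$. Removing the coordinates that vanish on $V_S$ makes $S$ full without changing $V_S$. If $S$ is now nonempty, take a class $C$ with $|C|\ge j$. Vanishing on $C$ is a single linear condition on $V_S$, so $\dim V_S\le1+\dim V_{S\setminus C}\le|S|/j$. $\square$

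### B.6 The Quadratic Lower Bound

We use the following published result.

**Expander theorem** ([18, Theorem 3.3], with $h=2$). *Let $E$ be irreducible of degree $n$ over $\mathbb F_q$. For a polynomial $\phi$ of degree less than $n$ and $x\in\mathbb F_q$, put*
$$\pi_x(\phi)=\big((\phi^{2^i}\bmod E)(x)\big)_{i=0}^{r-1}.$$
*Every set $X$ of at most $2^r$ such polynomials satisfies $\sum_x|\pi_xX|\ge(q-(n-1)r)|X|$.*

Fix $m\ge2$. For a large integer $a$, set
$$q=2^a,\qquad r=2ma,\qquad n=\Big\lfloor\frac q{11m^2r^2}\Big\rfloor,\qquad k=na,\qquad b=ra.$$
Squaring is additive in characteristic two, so each $\pi_x$ is an $\mathbb F_2$-linear map $\mathbb F_2^k\to\mathbb F_2^b$. The maps are jointly injective, because $\pi_x(\phi)$ includes $\phi(x)$ and $n\le q$.

**Lemma B.9 (Expansion for tuples).** *Let $\pi_x$ act componentwise on $(\mathbb F_2^k)^J$, for any $J$. Every subset $X$ of size at most $2^r$ satisfies*
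$$\sum_x\big(|X|-|\pi_xX|\big)\le2nr^2|X|.$$

*Proof.* Form the prefix tree of $X$. The children of a node carry distinct values in $\mathbb F_2^k$. Order them by their numbers of leaves, $N_1\ge N_2\ge\cdots$. Call a child *$x$-bad* if its value has the same $\pi_x$-image as that of an earlier sibling.

Two leaves whose paths contain no $x$-bad node have different images, as one sees where their paths split. So $|X|-|\pi_xX|$ is at most the total number of leaves below $x$-bad nodes.

At a fixed node, let $b_i$ count the $x$ for which child $i$ is bad. Then $b_1=0$. For $j\ge2$, the expander theorem applied to the first $j$ children gives
$$b_2+\dots+b_j\le nrj\le2nr(j-1).$$
Summation by parts gives $\sum_ib_iN_i\le2nr\sum_{i\ge2}N_i$.

A child other than the first has at most half of its parent's leaves. Each leaf therefore lies below at most $r$ such children. Summing over nodes proves the lemma. $\square$

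**The Subspace.** The grid $\mathbb F_q^m$ has $u=mq^{m-1}$ axis-parallel lines. A *view* on a line $\ell$ in direction $j$ is an element
$$\alpha\in(\mathbb F_2^b)^{\otimes(j-1)}\otimes\mathbb F_2^k\otimes(\mathbb F_2^b)^{\otimes(m-j)}\cong(\mathbb F_2^k)^{b^{m-1}}.$$
For a point $x\in\ell$, let $\alpha|_x\in(\mathbb F_2^b)^{\otimes m}$ be the result of applying $\pi_{x_j}$ in factor $j$.

The coordinates of $\mathbb R^d$ are the pairs $(\ell,\alpha)$, so $d=u\,2^{kb^{m-1}}$. A *label* is a pair $(x,\gamma)$ with $x\in\mathbb F_q^m$ and $\gamma\in(\mathbb F_2^b)^{\otimes m}$. Let $V$ consist of the real vectors $v$ such that, for every label, the sum
$$\sum_{\alpha:\ \alpha|_x=\gamma}v_{(\ell,\alpha)} \tag{6}$$
is the same for all $m$ lines $\ell$ through $x$.

**Lemma B.10.** *The subspace $V$ encodes $M=k^m$ signs with sparsity $u$.*

*Proof.* A message $Z\in(\mathbb F_2^k)^{\otimes m}$ determines a view on each line: apply $\pi_{x_i}$ in every factor $i$ whose coordinate $x_i$ is constant on the line. All these views through a point $x$ restrict to
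$$Z_x=(\pi_{x_1}\otimes\dots\otimes\pi_{x_m})Z.$$
Their indicator vector $v^Z$ thus lies in $V$ and has $u$ nonzero entries.

The map $Z\mapsto(Z_x)_x$ is a tensor product of injective maps, so it is injective. Hence some $M$ of its output bits are linearly independent and take all $2^M$ patterns. For each such bit $\chi$, located at $x$, fix a line $\ell\ni x$ and let the corresponding entry of $Bv$ be
$$\sum_\alpha(-1)^{\chi(\alpha|_x)}v_{(\ell,\alpha)}.$$
Then $Bv^Z$ ranges over $\{\pm1\}^M$. $\square$

**Lemma B.11.** *If $|S|\le2^r$, then $\dim V_S\le2|S|/u$.*

*Proof.* By Lemma B.8, it suffices to find a class of size at least $u/2$ in each nonempty full $S$ with $|S|\le2^r$.

*Step 1: few incidences are ambiguous.* An *incidence* consists of an element $(\ell,\alpha)\in S$ and a point $x\in\ell$. Its label is $(x,\alpha|_x)$. It *collides* if another element of $S$ on the same line has the same label. Call a label that occurs *clean* if none of its incidences collides. Call an incidence *ambiguous* if its label is not clean.

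In any set $X$, at most $2(|X|-|\pi_xX|)$ elements share their image with another element. Lemma B.9, applied on each line, therefore gives at most $4nr^2|S|$ colliding incidences. A label that occurs and is not clean has at least one colliding incidence and at most $m-1$ noncolliding ones. So the number $U$ of ambiguous incidences satisfies
$$U\le4mnr^2|S|. \tag{7}$$

At a clean label, each sum (6) has at most one term from $S$. One of them has a term, which is not identically zero on $V_S$. Hence all $m$ sums have exactly one term, and these $m$ elements belong to one class.

*Step 2: small classes have many ambiguous incidences.* Let $C$ be a class with $|C|<u/2$. Let $\psi(\ell)$ count its elements on $\ell$, and let $\varphi(x)$ count its clean labels at $x$. For $x\in\ell$, exactly $\psi(\ell)-\varphi(x)\ge0$ of its elements on $\ell$ are ambiguous at $x$. Thus $C$ has
$$U_C=\sum_\ell\sum_{x\in\ell}\big(\psi(\ell)-\varphi(x)\big)=q|C|-m\sum_x\varphi(x)$$
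ambiguous incidences.

Take independent uniform points $x,x'$ and change $x$ into $x'$ one coordinate at a time. Each change moves between two uniform points of a uniform line in that direction. Comparing both values of $\varphi$ with $\psi$ on that line gives
$$\mathbb E|\varphi(x)-\varphi(x')|\le2U_C/q^m .$$
On the other hand, $\sum_x\varphi(x)\le q|C|/m<q^m/2$. The nonnegative integer-valued function $\varphi$ therefore vanishes on at least half the grid, so
$$\mathbb E|\varphi(x)-\varphi(x')|\ge2\,\mathbb E\varphi(x)\cdot\Pr[\varphi(x')=0]\ge\mathbb E\varphi(x).$$
It follows that $\sum_x\varphi(x)\le2U_C$, and hence $q|C|\le(2m+1)U_C$.

*Step 3: some class is large.* If every class had size less than $u/2$, summing over classes and using (7) would give
$$q\le4m(2m+1)nr^2\le10m^2nr^2<q,$$
a contradiction. $\square$

**Proof of Theorem 2.3(a).** Apply Lemma B.7 to $V$. A mask with half the gain has $\dim V_S\ge M/2-1$. By Lemma B.11, either $|S|\ge u(M-2)/4$ or $|S|>2^r=q^{2m}\ge Mu$. In both cases $|S|=\Omega(Mu)$.

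With constants depending on $m$,
$$M=\Theta(q^m/a^m),\qquad\log d=\Theta(qa^{2m-3}),\qquad a=\Theta(\log u).$$
Thus $\log d=u^{1/(m-1)+o(1)}$ and $M=\Theta\big(u\log d/(\log u)^{3m-3}\big)$. $\square$

### B.7 Failure of Transfer at Polynomially Small Density

We first build a polynomial gap in polynomial dimension, and then amplify it.

**Lemma B.12.** *For every large integer $\ell$ there is a subspace $V\subseteq\mathbb R^{d_0}$, with $\ell^{177}\le d_0\le\ell^{179}$, that encodes $M\ge\ell$ signs with sparsity $O(\ell\log\ell)$ and satisfies*
$$\dim V_S\le\ell^{9/10}+1\qquad\text{whenever }|S|\le\ell^{11/10}.$$

*Proof.* Put $k=176$, $n=\ell^2$ and $T=\lceil4\ell\log_2\ell\rceil+2$. A *move* has $k$ input slots and $k$ output slots, each filled with an independent uniform token from $[n]$. Its column in $\mathbb R^n$ is the sum of the unit vectors of its outputs minus those of its inputs.

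For each $(t,\varepsilon)\in[T]\times\{\pm1\}$, draw an independent group of $\ell^{k+1}$ moves. There are fewer than $\ell^{179}$ moves in all.

*Step 1: many sparse dependencies.* A move is *applicable* to an $\ell$-subset $X\subseteq[n]$ if its inputs are distinct members of $X$ and its outputs are distinct nonmembers. Applying it replaces the inputs by the outputs. For fixed $X$ and large $\ell$, a random move is applicable with probability at least $\ell^{-k}/2$.

Fix an initial set $X_0$. A sequence $\varepsilon\in\{\pm1\}^T$ defines a walk that, at time $t$, applies the first applicable move in group $(t,\varepsilon_t)$. Since the groups are independent, a fixed walk gets stuck with probability at most $Te^{-\ell/2}$. By Markov's inequality, at least half of the walks finish with probability $1-o(1)$.

In that event, at least $2^{T-1}/n^\ell\ge2^{T/2}$ walks end at the same set $X_1$. Sauer's lemma [23] says that a family with more than $\sum_{i\le j}\binom Ti$ sign sequences realizes every pattern on some set of more than $j$ positions. Since $\sum_{i\le T/10}\binom Ti\le2^{0.47T}$, these walks realize every pattern on a set $I$ of $M\ge T/10\ge\ell$ times.

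Add one extra column $\mathbf 1_{X_0}-\mathbf 1_{X_1}$, and let $V$ be the kernel of the matrix of all columns. Each walk ending at $X_1$, together with the extra column, gives a $(T+1)$-sparse indicator vector in $V$. For $t\in I$, let $(Bv)_t$ be the sum of $v$ over group $(t,+1)$ minus its sum over group $(t,-1)$. Then $V$ encodes $M$ signs.

*Step 2: expansion.* Let $(\alpha,\theta)$ be $(1/5,100)$ or $(11/10,200)$. In both cases $(2-\alpha)\theta=180$. A fixed set of $j\le\ell^\alpha$ moves uses at most $h=(2k-\theta)j$ distinct tokens with probability at most
$$\binom nh\Big(\frac hn\Big)^{2kj}\le e^h\Big(\frac hn\Big)^{\theta j}\le(C_0\ell^{-180})^j,$$
where $C_0$ is an absolute constant. There are at most $\ell^{179j}$ such sets. A union bound shows that, with probability $1-o(1)$:

- any $j\le\ell^{1/5}$ moves use at least $252j$ distinct tokens;
- any $j\le\ell^{11/10}$ moves use at least $152j$ distinct tokens.

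Fix an outcome with the properties of Steps 1 and 2.

*Step 3: large classes.* Omit the extra column for now. Let $S$ be a nonempty full set of at most $\ell^{11/10}$ moves. No token fills exactly one slot of $S$, since its row would force that move's coordinate to vanish. If a token fills exactly two slots, both belong to the same class.

Call a slot *heavy* if its token fills at least three slots of $S$, and let $H$ count the heavy slots. Counting distinct tokens gives
$$152|S|\le\frac{352|S|-H}2+\frac H3,\qquad\text{so}\qquad H\le144|S|.$$
Let $C$ be a class with $|C|\le\ell^{1/5}$ and $H_C$ heavy slots. Its other slots pair up within $C$, so
$$252|C|\le\frac{352|C|-H_C}2+H_C,\qquad\text{so}\qquad H_C\ge152|C|.$$
This cannot hold for every class, because $H=\sum_CH_C$. Hence some class has more than $\ell^{1/5}$ elements.

Lemma B.8 now bounds the dimension by $\ell^{9/10}$. Restoring the extra column adds at most one. $\square$

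**Proof of Theorem 2.3(b).** Take $V$ from Lemma B.12 and put $p=\ell^{-21/20}$. Draw $J=d_0^2$ independent vectors $\phi_1,\dots,\phi_J\in\mathbb R^{d_0}$. Each entry is independently standard Gaussian with probability $p$ and zero otherwise. For a subspace $W$, write $\operatorname{supp}W$ for the union of the supports of its vectors. Then
$$\Pr[\phi_j\in W^\perp]=(1-p)^{|\operatorname{supp}W|}.$$

The family of linear subspaces of $\mathbb R^{d_0}$ has VC dimension at most $d_0$, since a shattered set must be linearly independent. By the Vapnik–Chervonenkis theorem [24], with positive probability all empirical frequencies for this family are within $O(\sqrt{d_0\log J/J})$ of their probabilities. We may therefore fix the vectors so that, for every subspace $W$,
$$\Big|\frac{\#\{j:\phi_j\in W^\perp\}}J-(1-p)^{|\operatorname{supp}W|}\Big|\le\frac1{4\ell}. \tag{8}$$

Let $d=d_0+J\le\ell^{360}$ and define
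$$V'=\big\{(v,\langle\phi_1,v\rangle,\dots,\langle\phi_J,v\rangle):v\in V\big\}\subseteq\mathbb R^d.$$

*Task-specific masks are sparse.* Apply (8) to the line spanned by an encoding vector, which has $u=O(\ell\log\ell)$ nonzero entries. Its image in $V'$ has at most
$$u+J\Big(pu+\frac1{4\ell}\Big)\le d\,\ell^{-1/30}$$
nonzero entries for large $\ell$. Thus $V'$ encodes $M\ge\ell$ signs with this sparsity.

*Static masks fail.* Suppose $S$ omits at least $d/\ell$ coordinates. Let $W\subseteq V$ be the preimage of $V'_S$. At least $d/\ell-d_0\ge J/(2\ell)$ of the vectors $\phi_j$ lie in $W^\perp$. By (8), $(1-p)^{|\operatorname{supp}W|}\ge1/(4\ell)$, so
$$|\operatorname{supp}W|\le\ln(4\ell)/p\le\ell^{11/10}.$$
Lemma B.12 gives $\dim V'_S=\dim W\le\ell^{9/10}+1$. In the model that Lemma B.7 builds from $V'$, the mask $S$ obtains at most a fraction $(\ell^{9/10}+2)/M\le\ell^{-1/30}$ of the gain.

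Taking $c=1/11000$ gives $d^c\le\ell^{1/30}$, which proves both properties. $\square$

### Remarks

- **Estimating the mask.** Under Assumption B.2, Bernstein's inequality estimates all residual sensitivities to relative error $1/2$ from $O(\sigma^4\log(2ds/\zeta))$ fresh sampled tasks per iteration, with total failure probability $\zeta$. The selected parameter then has at least one third of the largest score, so tripling $s$ preserves Theorem 2.1.

- **A different pre-training distribution.** Under Assumption B.2, suppose Step 1 uses targets $y'$ with $\mathbb Eyy^\top\preceq\mathbb Ey'y'^\top$, and let $G_{\rm pre}=\frac12\mathbb E\|y'\|^2$. By Lemma B.5, one of the first $s$ weight vectors has all its pre-training scores at most $4G_{\rm pre}/s$. Its downstream scores are no larger, because $r^c$ is linear in the target. By (5) and Lemma B.6, these weights recover a $1-2\delta$ fraction of a schedule's gain $G>0$ once $s\ge8\Lambda NG_{\rm pre}/(\beta\delta^2G)$.
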